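# Limits of Corrected Graph Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A corrected graph convolution aggregates over neighbours and then removes a global component. Wang, Baranwal and Fountoulakis showed that repeating this step improves classification at a geometric rate in the two-class contextual stochastic block model (CSBM). We determine how much any other correction could gain. We allow arbitrary messages along edges and unlimited global computation between rounds, and we restrict only the number $W$ of bits that each vertex receives from its neighbours. For fixed signal strengths, average degree $d$ and $\log n\ll W\ll d$, the smallest possible error after $k$ rounds is $\Phi(-\sqrt{s_k})+o(1)$, where $s_k$ follows the scalar recursion of belief propagation. The range of $W$ is optimal up to a factor $\log n$, and up to a constant on dense graphs. The lower bound is non-asymptotic. On graphs of polynomial degree with weak edge signal, it shows that the known threshold for exact classification, and the depth $\log n/\log\log n$, can be improved only in their constants.

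## 1 Introduction

Graph neural networks often alternate two operations. One aggregates information along edges. The other acts on all vertices at once, as centering, PairNorm (Zhao and Akoglu, 2020), virtual nodes and global attention do.

Wang, Baranwal and Fountoulakis (2024), henceforth WBF, analysed a basic case. They apply $k$ powers of the corrected matrix $\tilde A=\frac1dA-\frac1n\mathbf 1\mathbf 1^\top$ to the features of a CSBM. Let $\lambda$ be the signal-to-noise ratio of the graph and $s_0$ that of the features, both defined in Section 3. WBF bound the fraction of misclassified vertices by

$$O\Big(\frac1\lambda+\Big(\frac C\lambda\Big)^k\frac{\log n}{s_0}\Big).\tag{1}$$

If $\lambda\gtrsim k^2\log n$ and $d\gtrsim\log^3n$, they obtain exact classification as soon as

$$s_0\gtrsim\max\Big(\frac1n,\Big(\frac C\lambda\Big)^k\Big)\log n.\tag{2}$$

Subtracting a mean is only one possible correction. A network could carry many channels, compute their principal components, or run exact Bayesian inference on everything it has seen before choosing its next messages. We ask whether any such procedure gets more out of $k$ convolutions.

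The usual lower bounds for message passing do not apply. They assume that a vertex sees only its $k$-hop neighbourhood, and one global correction already breaks this assumption. Indeed, a single sufficiently wide convolution followed by global decoding recovers the whole graph. We show that, until the width is nearly that large, no correction improves on $k$ steps of belief propagation.

### 1.1 Our Contributions

Let $\xi$ be a standard Gaussian variable with distribution function $\Phi$, and define

$$Q(s)=\mathbb E\tanh(s+\sqrt s\,\xi),\qquad s_{t+1}=s_0+\lambda Q(s_t).\tag{3}$$

Let $\gamma=(p-q)/(p+q)$, where $p$ and $q$ are the edge probabilities within and between classes.

- Every $k$-round network of width $W$ has error at least $\Phi(-\sqrt{s_k})$, up to an additive term $(C\lambda)^k(\gamma^2W)^{1/48}$. No smoothness, locality or efficiency is assumed.
- For fixed $k$, $\lambda$ and $s_0$, a network built from corrected convolutions attains this error at every density $d\gg\log n$. At width $O(\min(d\log n,n))$ the bound fails, already for one round.
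- For polynomial degree and weak edge signal, the term $\lambda^{-k}\log n$ in (2) is necessary, and so is depth $\Omega(\log n/\log\lambda)$ when the features are polynomially weak.

The lower bound is the main contribution. Its proof splits the adjacency matrix into blocks and resamples each block conditionally on what the network has learned. This shows that much of the evidence in each row is still unread. A martingale comparison then identifies the evidence that has been read with a Gaussian observation.

## 2 Literature review

The CSBM is due to Deshpande et al. (2018). Baranwal et al. (2021) studied one convolution in this model, and Wu et al. (2023) quantified oversmoothing. Following WBF, Chen et al. (2026) proved exact classification for the normalized corrected matrix. Duranthon and Zdeborová (2025) analysed deep linear networks by methods of statistical physics. These works concern particular architectures.

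On locally tree-like graphs, belief propagation is optimal among *local* rules (Mossel and Xu, 2016; Baranwal et al., 2023). Baranwal (2026) studies how the error of such rules depends on depth. Recursion (3) is the familiar large-degree limit of belief propagation (Mossel and Xu, 2016; Deshpande et al., 2017). These optimality results do not cover global corrections.

The closest results are those of Celentano, Montanari and Wu (2020) and Montanari and Wu (2022). They prove that the analogous recursion is optimal among first-order methods for dense spiked matrix models, with a bounded number of vectors and Lipschitz updates. Simchowitz et al. (2018) and Kacham and Woodruff (2023) bound the number of adaptive linear queries or rounds needed to find a spike, using the rotational invariance of Gaussian noise. We obtain the exact optimal error for Bernoulli graphs, sparse or dense, with arbitrary message functions and a width that may grow polynomially. To our knowledge, no such result was known.

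Two ingredients of our proof have well-known origins. Simulating queries by distributing a graph among players is standard in communication complexity; see Rashtchian et al. (2021) for planted problems. Revealing random labels to decorrelate a posterior is the pinning method of Montanari (2008) and Raghavendra and Tan (2012).

## 3 Preliminaries and Model Description

We write $x_+=\max(x,0)$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For a random variable, $\|\cdot\|_j$ is the $L^j$ norm. Logarithms are natural unless marked, and $\mathrm{KL}$ is relative entropy. The letters $C,c$ denote positive absolute constants that may change between lines.

### 3.1 Contextual Stochastic Block Model

Each vertex $v\in V=[n]$ has an independent uniform label $y_v\in\{\pm1\}$. Given the labels, edges and features are independent. Two distinct vertices are adjacent with probability $p$ if their labels agree and $q<p$ otherwise. The feature $X_v$ has law $\mathcal N(\mu,\sigma^2I_m)$ if $y_v=1$ and $\mathcal N(\nu,\sigma^2I_m)$ otherwise. We assume $\bar p=(p+q)/2\le1/2$ and put

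$$d=n\bar p,\qquad \lambda=\frac{\gamma^2d}{1-\bar p},\qquad s_0=\frac{\|\mu-\nu\|^2}{4\sigma^2}.$$

Half the log-likelihood ratio of $X_v$ is $x_v^0=\langle\mu-\nu,X_v-\frac{\mu+\nu}2\rangle/(2\sigma^2)$. The variables $y_vx_v^0$ are i.i.d. $\mathcal N(s_0,s_0)$.

We scale the corrected adjacency matrix as

$$J_{vu}=\frac{\gamma(A_{vu}-\bar p)}{1-\bar p}\qquad(u\ne v).$$

Let $P_y$ be the law of the graph given $y$, and let $P_0$ be the law of $G(n,\bar p)$. Then $dP_y/dP_0=\prod_{v<u}(1+y_vy_uJ_{vu})$. Direct calculation gives

$$|J_{vu}|\le\gamma,\qquad \mathbb E[J_{vu}\mid y]=\frac\lambda ny_vy_u,\qquad J_{vu}^2=\frac\lambda n+\gamma'J_{vu},\tag{4}$$

where $\gamma'=\gamma(1-2\bar p)/(1-\bar p)\in[0,\gamma]$.

### 3.2 Globally Corrected Networks

A *network with $k$ rounds* has fixed finite commutative monoids $(\mathcal M_t,\oplus)$, $1\le t\le k$. It knows the model parameters, the features $X$ and a random seed.

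In round $t$, it chooses a message function $\phi_t:V\times V\to\mathcal M_t$ as an arbitrary measurable function of everything it has seen. It then receives, for every $v$, the aggregate

$$\Pi_t(v)=\bigoplus_{u\,:\,A_{vu}=1}\phi_t(v,u).$$

Its *width* is $W=\max(\log_2 n,\sum_t\log_2|\mathcal M_t|)$.

After the last round, it may receive $B$ bits of *advice*, which can depend on the whole instance, including $y$. It outputs $\hat y\in\{\pm1\}^n$, and $\mathrm{err}$ denotes the fraction of vertices with $\hat y_v\ne y_v$.

Fixed-point sums, maxima, and the numerators and denominators of attention are aggregates of this kind. Any operation that does not read the edges is free. For example, $\tilde A^kx$ is determined by the vectors $A^tx$ and $A^t\mathbf 1$ for $t\le k$. It therefore needs width $O(k^2\log n)$ when the entries of $x$ have $O(k\log n)$ bits.

The advice covers linear separability. Hyperplanes induce at most $2n^m$ labelings of $n$ points in $\mathbb R^m$, so $B=O(m\log n)$ bits specify the best linear classifier in hindsight.

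## 4 Results and Interpretation

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. In every CSBM with $\lambda\ge1$, every network with $k\ge1$ rounds, width $W$ and $B$ bits of advice satisfies*

$$\mathbb E\Big(\Phi(-\sqrt{s_k})-\mathrm{err}\Big)_+\le(C\lambda)^k\Big(\gamma^2W+\frac Bn\Big)^{1/48}.$$

Because of the positive part, this controls the error both in expectation and with high probability. For fixed $\lambda$ we have $\gamma^2\asymp1/d$, and the bound is attained.

**Theorem 4.2.** *Fix $k\ge1$, $\lambda\ge1$ and $s_0>0$. Let $n\to\infty$ with $d/\log n\to\infty$, and allow no advice.*

1. *If $W/\log n\to\infty$ and $W/d\to0$, the smallest expected error of a $k$-round network of width at most $W$ converges to $\Phi(-\sqrt{s_k})$.*
2. *A one-round network of width $O(\min(d\log n,n))$ has expected error at most $\Phi(-\sqrt{s_\infty})+o(1)$, where $s_\infty=\lim_ts_t>s_k$.*

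To compare with (1), use the bounds $s/(1+s)\le Q(s)\le\min(s,1)$ from Appendix A. For $\lambda\ge2$ and $s_0\le1$, they give

$$\frac1{s_k}\asymp\frac1\lambda+\frac1{\lambda^ks_0}.$$

Thus (1) is $1/s_k$ up to a factor $C^k\log n$. The guarantee can be improved to $\Phi(-\sqrt{s_k})\le e^{-s_k/2}$, and no choice of messages or corrections improves it further.

Theorem 4.1 also applies when $k$, $\lambda$ and $s_0$ vary with $n$.

**Corollary 4.3.** *Fix $\theta>0$. Suppose that $\lambda\ge2$, $\gamma^2W+B/n\le n^{-\theta}$ and $(C\lambda)^k\le n^{\theta/96}$, with $C$ as in Theorem 4.1.*

1. *If $\|\mu-\nu\|/\sigma\le\lambda^{-k/2}\sqrt{\theta\log n/50}$, then with probability $1-n^{-\Omega(1)}$ at least $n^{1-\theta/200-o(1)}$ vertices are misclassified.*
2. *If $\|\mu-\nu\|/\sigma\le n^{-\theta}$, then $\mathrm{err}\ge\frac12-o(1)$ with probability $1-o(1)$.*

The first part matches the second term of (2) up to its constants. For the second part, take $d=\sqrt n$, $\lambda=\log^4n$ and $\|\mu-\nu\|/\sigma=n^{-1/4}$. By (2), $O(\log n/\log\log n)$ corrected convolutions classify every vertex. A network of width $n^{1/5}$ needs the same order of depth just to beat random guessing.

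### 4.1 Discussion on our Assumptions

Some limit on precision is unavoidable, since the product of $A$ with $(1,2,4,\dots)^\top$ determines the graph. Theorem 4.2 locates the critical width up to a factor $\log n$, and up to a constant when $d\asymp n$. Theorem 4.1 says nothing when $\gamma$ is constant. Every use of the edges counts as a round, including computing positional encodings or training hidden layers on the same graph.

Our labels are independent, as in the original CSBM, whereas WBF take two classes of exactly equal size. We prove the lower bound only for independent labels. The comparison with (2) remains valid. The proof of (2) rests on the identity $\mathbb E[A\mid y]=\bar p\mathbf 1\mathbf 1^\top+\frac{p-q}2yy^\top$ off the diagonal, which holds for every $y$. It uses balance only to place the edge count within $O(n\sqrt{p\log n})$ of $\bar pn^2/2$. This estimate also holds for independent labels when $\gamma^2\log n\le1$.

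## 5 Splitting the Graph into Blocks

We fix the network's seed and set

$$\varepsilon=\gamma^2W+B/n,\qquad L=\lfloor\varepsilon^{-1/6}\rfloor,\qquad R=L^3,\qquad N=\lfloor n/R\rfloor,\qquad\kappa=\lambda N/n.$$

We may assume $L\ge C_0\lambda$ for a large constant $C_0$, since otherwise the bound in Theorem 4.1 exceeds $1$. From $\gamma^2\ge\lambda/n$ we get $L^6\le n$. Consequently,

$$N\ge R,\qquad R\kappa\le\lambda,\qquad\frac1{2R}\le\kappa\le L^{-2},\qquad\gamma^2W\le2\kappa L^{-3}.\tag{5}$$

Independently of the instance, partition $V$ uniformly at random into groups $V_1,\dots,V_R$ of size $N$ and a remainder $V_0$ of size less than $N$. All conditional laws below are also conditioned on this partition.

The *block* $\{a,b\}$ consists of the vertex pairs with one end in $V_a$ and the other in $V_b$. It is *exposed* if $a=b$ or $\min(a,b)\le L^2$, and *hidden* otherwise.

We introduce an observer who sees more than the network. The observer starts with $X$. In round $0$, the exposed blocks report their entire contents, one at a time. In round $t\ge1$, each hidden block in turn reports its own contribution to $\Pi_t(v)$ for its $2N$ vertices.

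Let $\mathcal G^t$ be the observer's information after round $t$. It determines $\Pi_1,\dots,\Pi_t$. The network runs as before, so **its aggregates do not depend on the partition**.

At any time, let $E_{ab}$ be the set of configurations of block $\{a,b\}$ that would have produced its reports so far, under the message functions actually used.

**Lemma 5.1.** *At any time, the likelihood of the reports given $X$ and a labeling $y'$ is $\prod_{a\le b}P_{y'}(E_{ab})$. Given $X$, the reports and $y$, the blocks are independent with laws $P_y(\cdot\mid E_{ab})$. For a hidden block,*

$$\mathbb E\log\frac1{P_y(E_{ab})}\le2NW,\qquad\mathbb E\,\mathrm{KL}\big(P_y(\cdot\mid E_{ab})\,\|\,P_0(\cdot\mid E_{ab})\big)\le\kappa N.$$

We measure the evidence about $y_v$ in the pairs between $v$ and $V_b$ by

$$h_{vb}=\sum_{u\in V_b\setminus v}y_vy_uJ_{vu},\qquad r_{vb}=\prod_{u\in V_b\setminus v}\frac{1-y_vy_uJ_{vu}}{1+y_vy_uJ_{vu}}.$$

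Here $r_{vb}$ is the likelihood ratio for flipping $y_v$, so $\mathbb E[r_{vb}\mid y]=1$.

**Lemma 5.2.** *Conditionally on $y$, for each fixed $j\ge1$,*

$$\|h_{vb}\|_j\le C_j\sqrt\kappa,\qquad\|r_{vb}^{\pm1}\|_j\le C_j,\qquad\|\tfrac12(1-r_{vb})-h_{vb}\|_j\le C_j\kappa.$$

*If $\{a,b\}$ is hidden and $v\in V_a$, then $|\mathbb Eh_{vb}^2-\kappa|\le3\kappa^{3/2}$. Moreover, $\|J_{V_a\times V_b}\|\le C\sqrt\kappa$ with probability at least $1-n^{-12}$.*

Both lemmas are proved in Appendix B.

## 6 Partial Classification

We now outline the proof of Theorem 4.1. The details are in Appendix C. Let $y^v$ be the true labeling with $y_v$ flipped, and let $y_{-v}$ denote the other labels. Define

$$g_v^t=\frac12\log\frac{\Pr[y\mid\mathcal G^t]}{\Pr[y^v\mid\mathcal G^t]},\qquad O_t=\frac1n\sum_v\tanh g_v^t,\qquad S_v^t=\sum_b\mathbb E[h_{vb}\mid\mathcal G^t,y]^2.$$

If $\mathcal H$ is any information determined by $(\mathcal G^t,y_{-v})$, then

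$$\mathbb E[y_v\mid\mathcal H]^2\le\mathbb E[\tanh g_v^t\mid\mathcal H],\qquad\min_\pm\Pr[y_v=\pm1\mid\mathcal H]\ge\mathbb E\big[\tfrac12\min(1,e^{-2g_v^t})\mid\mathcal H\big].\tag{6}$$

Both are equalities for $\mathcal H=(\mathcal G^t,y_{-v})$, and Jensen's inequality gives the general case.

Thus $O_t$ bounds how much is known about the labels, while $S_v^t$ measures how much of row $v$ has been read. Reading the whole row would give $S_v^t\approx\lambda$. The first proposition says that only a fraction $O_{t-1}$ of this can be read by the end of round $t$.

**Proposition 6.1.** *We have $\frac1n\sum_v\mathbb ES_v^0\le C\lambda/L$. For $1\le t\le k$ and $\rho\in[0,1]$,*

$$\frac1n\sum_v\mathbb E(S_v^t-\lambda\rho)_+\le\lambda\,\mathbb E(O_{t-1}-\rho)_++\frac{C\lambda}{\sqrt L}.$$

To prove it, we draw a second copy of a block that makes the same reports. The reports are short, so the two copies are almost uncorrelated. The message functions were chosen before round $t$, so the two copies and those functions reveal little more about the labels than was known after round $t-1$. The remaining randomness of the labels then forces the two copies of $h_{vb}$ apart. This leaves $h_{vb}$ with conditional variance at least about $\kappa(1-O_{t-1})$.

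The second proposition turns a bound on $S_v^t$ into a comparison with a Gaussian observation.

**Proposition 6.2.** *Suppose that $f$ and its first four derivatives are bounded by $K$, and that $f'+\frac12f''\ge0$. For $0\le t\le k$, $\tau\ge0$ and $s=s_0+\tau$,*

$$\mathbb E\Big(\frac1n\sum_vf(g_v^t)-\mathbb Ef(s+\sqrt s\,\xi)\Big)_+\le\frac{2K}n\sum_v\mathbb E(S_v^t-\tau)_++\frac{CKk\lambda}L.$$

With $f=\tanh$, the two propositions give $O_t\le Q(s_t)$ up to small errors. A final application to a smoothed classification loss gives the theorem.

## 7 Exact Classification

*Proof of Corollary 4.3.* Since $Q(s)\le s$ and $\lambda\ge2$,

$$s_k\le2\lambda^ks_0=\frac{\lambda^k\|\mu-\nu\|^2}{2\sigma^2}.$$

The right side of Theorem 4.1 is at most $n^{-\theta/96}$.

In part 1, $s_k\le\theta\log n/100$, so $\Phi(-\sqrt{s_k})\ge n^{-\theta/200-o(1)}$. By Markov's inequality, the event $\mathrm{err}\le\frac12\Phi(-\sqrt{s_k})$ has probability at most $n^{-\theta/96+\theta/200+o(1)}$.

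In part 2, $s_k\to0$, and Markov's inequality applies again. ∎

## 8 An Optimal Network

The upper bound in Theorem 4.2 uses a leave-one-group-out form of belief propagation. Split $V$ into $r$ fixed groups whose sizes differ by at most one, where $r\to\infty$ slowly.

For a set $\mathcal A$ of $k-t$ groups and a vertex $v$ outside them, let $\mathcal A'$ be $\mathcal A$ together with the group of $v$. Put $x_v^{0,\mathcal A}=x_v^0$ and

$$x_v^{t,\mathcal A}=x_v^0+\sum_{u\text{ outside }\mathcal A'}J_{vu}\operatorname{th}\big(x_u^{t-1,\mathcal A'}\big),\tag{7}$$

where $\operatorname{th}$ is $\tanh$ rounded to a multiple of $1/n$. The output is $\hat y_v=\operatorname{sign}x_v^{k,\emptyset}$.

Each round is a corrected convolution on at most $r^k$ masked channels, with a skip connection to the features. The masks make the vector being convolved independent of the row that multiplies it, given the labels. Appendix D completes the analysis.

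## 9 Conclusion and Future Work

For fixed signal strengths and width below the average degree, subtracting a mean is already an optimal global correction, provided it is combined with the right local operations. Unlimited global computation yields no further accuracy.

Several questions remain open. We have not optimized the exponent $1/48$, and Corollary 4.3 does not determine the leading constant of the exact classification threshold. At polylogarithmic degree, our error term is too large to address exact classification. The multi-class model is also a natural next case.

## References

- A. Bandeira and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*
- A. Baranwal (2026). The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.
- A. Baranwal, K. Fountoulakis and A. Jagannath (2021). Graph convolution for semi-supervised classification: improved linear separability and out-of-distribution generalization. *ICML.*
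- A. Baranwal, K. Fountoulakis and A. Jagannath (2023). Optimality of message-passing architectures for sparse graphs. *NeurIPS.*
- M. Celentano, A. Montanari and Y. Wu (2020). The estimation error of general first order methods. *COLT.*
- Q. Chen, W. Li, M. Qin and J. Hou (2026). A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572.
- Y. Deshpande, E. Abbe and A. Montanari (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference.*
- Y. Deshpande, S. Sen, A. Montanari and E. Mossel (2018). Contextual stochastic block models. arXiv:1807.09596.
- O. Duranthon and L. Zdeborová (2025). Statistical physics analysis of graph neural networks: approaching optimality in the contextual stochastic block model. arXiv:2503.01361.
- P. Kacham and D. Woodruff (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
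- A. Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- A. Montanari and Y. Wu (2022). Statistically optimal first order algorithms: a proof via orthogonalization. Preprint.
- E. Mossel and J. Xu (2016). Local algorithms for block models with side information. arXiv:1508.02344.
- P. Raghavendra and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA.*
- C. Rashtchian, D. Woodruff, P. Ye and H. Zhu (2021). Average-case communication complexity of statistical problems. arXiv:2107.01335.
- M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
- M. Talagrand (1996). A new look at independence. *Ann. Probab.*
- R. Wang, A. Baranwal and K. Fountoulakis (2024). Analysis of corrected graph convolutions. arXiv:2405.13987.
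- X. Wu, Z. Chen, W. Wang and A. Jadbabaie (2023). A non-asymptotic analysis of oversmoothing in graph neural networks. *ICLR.*
- L. Zhao and L. Akoglu (2020). PairNorm: tackling oversmoothing in GNNs. *ICLR.*

## A Probability Background

**Theorem A.1** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). *Let $Y$ be a symmetric matrix of order at most $n$, with independent centered entries on and above the diagonal. Suppose that $|Y_{ij}|\le b$ and $\max_i\sum_j\mathbb EY_{ij}^2\le a^2$. Then $\Pr[\|Y\|>Ca+x]\le ne^{-cx^2/b^2}$ for all $x\ge0$.*

**Theorem A.2** (Talagrand, 1996). *Let $\pi$ be a product probability measure on $[-1,1]^\ell$, and let $F$ be convex and $1$-Lipschitz. Then $\pi(|F-\operatorname{med}F|>x)\le4e^{-x^2/16}$.*

**Lemma A.3.** *Let $\pi$ be a product measure on $\{\pm1\}^\ell$, let $D$ be a matrix, and put $\bar F=(\mathbb E_\pi\|Dz\|^2)^{1/2}$. For every probability measure $\pi'$,*

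$$\mathbb E_{\pi'}(\|Dz\|-\bar F)^2\le C\|D\|^2\big(1+\mathrm{KL}(\pi'\|\pi)\big).$$

*Proof.* Normalize $\|D\|=1$. By Theorem A.2, $\bar F$ is within a constant of the median of $\|Dz\|$, and $\mathbb E_\pi e^{c(\|Dz\|-\bar F)^2}\le2$. Now apply the entropy inequality $\mathbb E_{\pi'}G\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^G$. ∎

We also use some standard facts about $Q$. It equals $\mathbb E\tanh^2(s+\sqrt s\,\xi)$, which is one minus the minimum mean squared error for a uniform sign $y$ observed through $\sqrt s\,y+\xi$. The best linear estimator gives $Q(s)\ge s/(1+s)$. With $z=\sqrt s\,\xi$,

$$Q(s)=e^{-s/2}\,\mathbb E[\tanh z\sinh z]\le e^{-s/2}\,\mathbb E[z\sinh z]=s.$$

Finally, for smooth $f$ with bounded derivatives,

$$\frac{d}{ds}\mathbb Ef(z+s+\sqrt s\,\xi)=\mathbb E\big(f'+\tfrac12f''\big)(z+s+\sqrt s\,\xi).\tag{8}$$

For $f=\tanh$ we have $f'+\frac12f''=(1-f^2)(1-f)>0$. Hence $Q$ is strictly increasing.

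## B Proofs in Section 5

*Proof of Lemma 5.1.* Fix $X$ and a sequence of reports. These determine all message functions used so far. By induction on the reports, a graph produces this sequence exactly when each block lies in its set $E_{ab}$. The blocks are independent given the labels, which proves the first two claims.

The quantity $-\log P_y(E_{ab})$ telescopes over the reports of the block. Each term is minus the log-probability of that report, given $y$ and the past. Its expectation is a conditional entropy, which is at most $2N\log|\mathcal M_t|$ in round $t$. Summing gives the first inequality.

For the second, let $\ell$ be the likelihood ratio $dP_y/dP_0$ of the block. The relative entropy in question equals

$$\mathbb E[\log\ell\mid X,\text{reports},y]+\log\frac{P_0(E_{ab})}{P_y(E_{ab})}.$$

The last ratio is a conditional expectation of $1/\ell$, so it has mean $1$. Its logarithm therefore has nonpositive mean. By (4) and $\log(1+x)\le x$, we have $\mathbb E\log\ell\le N^2\lambda/n=\kappa N$. ∎

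*Proof of Lemma 5.2.* Given $y$, the variables $\psi_u=y_vy_uJ_{vu}$ are independent. By (4) and (5),

$$|\psi_u|\le\gamma\le\sqrt\kappa,\qquad\mathbb E\psi_u=\lambda/n,\qquad|\mathbb E\psi_u^2-\lambda/n|\le\gamma\lambda/n.$$

This gives the estimate for $\mathbb Eh_{vb}^2$. Bernstein's inequality gives $\|h_{vb}\|_j\le C_j\sqrt\kappa$ and $\|\sum_u\psi_u^2\|_j\le C_j\kappa$.

Since $\log r_{vb}=-2\sum_u\operatorname{artanh}\psi_u$, it follows that $\|\log r_{vb}+2h_{vb}\|_j\le C_j\kappa$. Taylor expansion of each independent factor gives

$$\mathbb Er_{vb}^{\pm j}\le(1+C_j\lambda/n)^N\le e^{C_j\kappa}.$$

The bound on $\frac12(1-r_{vb})-h_{vb}$ now follows from Hölder's inequality and $|r-1-\log r|\le\max(1,r)\log^2r$.

Finally, the conditional mean of $J_{V_a\times V_b}$ has norm $\kappa$. Apply Theorem A.1 to the symmetric dilation of the centered block, with $x=\sqrt\kappa$. By (5), $\kappa/\gamma^2\ge\frac12L^3\log n$, so the failure probability is at most $n^{-12}$. ∎

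## C Proofs in Section 6

### C.1 Proof of Proposition 6.1

Write $\bar h_{vb}=\mathbb E[h_{vb}\mid\mathcal G^t,y]$. Exposed blocks account for an $O(1/L)$ fraction of the pairs $(v,b)$, and $\mathbb E\bar h_{vb}^2\le C\kappa$. They therefore contribute at most $C\lambda/L$ to $\frac1n\sum_v\mathbb ES_v^t$. When $t=0$, each hidden block has $\bar h_{vb}=\kappa$, and these contribute at most $R\kappa^2\le\lambda/L$. This proves the first claim.

Now let $t\ge1$. Fix $a>L^2$ and a set $\mathcal I$ of $L$ indices $b$ such that $\{a,b\}$ is hidden. We will prove

$$\mathbb E\sum_{v\in V_a}\Big(\sum_{b\in\mathcal I}\bar h_{vb}^2-L\kappa\rho\Big)_+\le L\kappa N\Big(\mathbb E(O_{t-1}-\rho)_++\frac C{\sqrt L}\Big).\tag{9}$$

The proposition follows by averaging (9) over $\mathcal I$ and summing over $a$, using the convexity of $x_+$ and $R\kappa\le\lambda$.

Put $U=\bigcup_{b\in\mathcal I}V_b$. For the rest of this proof, $J$ denotes the submatrix on $V_a\times U$, and $J_b$ its part on $V_a\times V_b$.

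**Step 1: the labels in $U$ are almost independent.** Let $\mathcal H_j$ consist of $X$, the aggregates $\Pi_1,\dots,\Pi_{t-1}$, and the labels and adjacency rows of the vertices in $V_0\cup\dots\cup V_j$. Let $H_j\in[0,\log2]$ be the conditional entropy $H(y_u\mid\mathcal H_j)$, averaged over the partition and over the vertices $u$ outside these groups.

By telescoping, some $j\in\{0,L+1,\dots,(L-1)(L+1)\}$ satisfies

$$H_j-H_{j+L+1}\le1/L.$$

Fix this $j$, and write $\mathcal H=\mathcal H_j$ and $\bar y_u=\mathbb E[y_u\mid\mathcal H]$. Since $j\le L^2$, the information $\mathcal H$ is determined by $\mathcal G^{t-1}$ and the labels in $V_0\cup\dots\cup V_j$. Let $\pi$ be the product measure on $\{\pm1\}^U$ with means $\bar y_u$.

The network's aggregates do not depend on the partition, so $\mathbb E\log(1/\pi(y_U))=LNH_j$.

Next reveal $y_U$ in a random order, given $(\mathcal H,J)$. Beyond $\mathcal H$, each label is conditioned on part of the labels and rows of at most $(L+1)N$ other uniformly random vertices. Its average conditional entropy is therefore at least $H_{j+L+1}$. By the chain rule,

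$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(y_U\mid\mathcal H,J)\,\|\,\pi\big)\le LN(H_j-H_{j+L+1})\le N.$$

**Step 2: resampling.** Given the instance, draw independent blocks $J_b'$ from $P_y(\cdot\mid E_{ab})$ for $b\in\mathcal I$, using the sets at the end of round $t$. By Lemma 5.1, $J$ and $J'$ are i.i.d. given $(\mathcal G^t,y)$. Define $h'_{vb}$ from $J'$.

The functions $\phi_1,\dots,\phi_t$ are determined by $\mathcal H$. Hence the sets $E_{ab}$, and the laws $P_0(\cdot\mid E_{ab})$, are determined by $(\mathcal H,J)$. Using these laws as reference measures, Lemma 5.1 gives

$$I(y;J'\mid\mathcal H,J)\le L\kappa N\le N.$$

For $v\in V_a$, let $\omega_v$ be the indicator that $\sum_{b\in\mathcal I}\bar h_{vb}^2>L\kappa\rho$, and put $|\omega|=\sum_v\omega_v$. The vector $\omega$ has entropy at most $N$. Adding the three contributions,

$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(y_U\mid\mathcal H,J,J',\omega)\,\|\,\pi\big)\le3N.\tag{10}$$

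**Step 3: the two copies differ.** Let $D$ be the block-diagonal matrix with blocks $\operatorname{diag}(\omega)(J_b-J_b')$, $b\in\mathcal I$. Then

$$\|Dy_U\|^2=\sum_{v,b}\omega_v(h_{vb}-h'_{vb})^2.$$

Since $\pi$ is a product measure,

$$\bar F^2:=\mathbb E_{z\sim\pi}\|Dz\|^2\ge\sum_{v,u}\omega_v(J_{vu}-J'_{vu})^2(1-\bar y_u^2).\tag{11}$$

By Lemma 5.2, all the matrices $J_b$ and $J_b'$ have norm at most $C\sqrt\kappa$, outside an event of probability at most $n^{-10}$. That event is determined by $(J,J')$. All quantities in this step are $O(n^3)$ and $\kappa N\ge1/2$, so its contribution is negligible.

Off that event, $\|D\|\le C\sqrt\kappa$ and $\bar F^2\le C\kappa LN$. Lemma A.3 and (10) bound the mean square of $\|Dy_U\|-\bar F$ there by $C\kappa N$. By Cauchy–Schwarz,

$$\mathbb E\|Dy_U\|^2\ge\mathbb E\bar F^2-C\kappa N\sqrt L.\tag{12}$$

We now expand the square in (11). Put $\hat\rho=\frac1{LN}\sum_{u\in U}\bar y_u^2$. The last identity in (4) and the norm bounds give

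$$\sum_{v,u}\omega_vJ_{vu}^2(1-\bar y_u^2)\ge L\kappa|\omega|(1-\hat\rho)-C\gamma\sqrt\kappa\,LN.$$

The same holds for $J'$. By (5), the error term is at most $C\kappa N$.

For the cross term, note that $\omega$ and $\bar y$ are determined by $(\mathcal G^t,y)$. Writing $\bar J=\mathbb E[J\mid\mathcal G^t,y]$, we get

$$\mathbb E\sum_{v,u}\omega_vJ_{vu}J'_{vu}(1-\bar y_u^2)\le\mathbb E\|\bar J\|_F^2.$$

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Pinsker's inequality for each entry therefore gives

$$\|\bar J_b-\mathbb E[J_b\mid y]\|_F^2\le2\gamma^2\log\frac1{P_y(E_{ab})}.$$

Also $\|\mathbb E[J_b\mid y]\|_F=\kappa$. By Lemma 5.1 and (5),

$$\mathbb E\|\bar J\|_F^2\le CL(\gamma^2WN+\kappa^2)\le C\kappa N.$$

Substituting these estimates into (11) and (12),

$$\tfrac12\mathbb E\|Dy_U\|^2\ge L\kappa\,\mathbb E\big[|\omega|(1-\hat\rho)\big]-C\kappa N\sqrt L.\tag{13}$$

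**Step 4: bounding the evidence that was read.** Since $h_{vb}$ and $h'_{vb}$ are conditionally i.i.d.,

$$\mathbb E\sum_{v,b}\omega_v\bar h_{vb}^2=\mathbb E\sum_{v,b}\omega_vh_{vb}^2-\tfrac12\mathbb E\|Dy_U\|^2.$$

Given only $y$, the variables $h_{vb}$ are independent over $b$. Lemma 5.2 thus gives $\mathbb E|\sum_{b\in\mathcal I}h_{vb}^2-L\kappa|\le C\kappa\sqrt L$. Together with (13), this bounds the left side of (9) by

$$L\kappa\,\mathbb E\big[|\omega|(\hat\rho-\rho)\big]+C\kappa N\sqrt L\le L\kappa N\Big(\mathbb E(\hat\rho-\rho)_++\frac C{\sqrt L}\Big).$$

It remains to compare $\hat\rho$ with $O_{t-1}$. Let $V'=V\setminus(V_0\cup\dots\cup V_j)$, which omits an $O(1/L)$ fraction of the vertices. The vector $\bar y$ does not depend on how $V'$ is partitioned, and $U$ is a uniformly random subset of $V'$ of size $LN\ge L^2$. Hence

$$\mathbb E\Big|\hat\rho-\frac1n\sum_{u\in V'}\bar y_u^2\Big|\le\frac CL.$$

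By (6), $\frac1n\sum_{u\in V'}\bar y_u^2\le\mathbb E[O_{t-1}\mid\mathcal H]+C/L$. Jensen's inequality now gives

$$\mathbb E(\hat\rho-\rho)_+\le\mathbb E(O_{t-1}-\rho)_++C/L,$$

which proves (9). ∎

### C.2 Proof of Proposition 6.2

Use the filtration that starts with $(X,y)$ and reveals one report per step, until the end of round $t$. Let $\alpha_{vb}$ be the conditional expectation of $\frac12(1-r_{vb})$ in this filtration. It is a martingale starting at $0$. By Lemma 5.1, it moves only when its own block reports, which happens at most $k$ times.

Put $M_v=\sum_b\alpha_{vb}$, and let $T_v$ be its predictable quadratic variation. Denote the increments of $M_v$ and $T_v$ at a step by $\delta$ and $\chi$. Thus $\chi$ is the conditional mean of $\delta^2$. By Lemma 5.2,

$$\|\alpha_{vb}\|_j+\|\delta\|_j\le C_j\sqrt\kappa,\qquad\|\chi\|_j\le C_j\kappa.$$

**Step 1: expanding the log-odds.** At the end of round $t$, Lemma 5.1 gives

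$$g_v^t=y_vx_v^0-\frac12\sum_b\log(1-2\alpha_{vb}).$$

For $\alpha<1/2$,

$$\big|\tfrac12\log(1-2\alpha)+\alpha+\alpha^2\big|\le C|\alpha|^3\big(1+(1-2\alpha)^{-1}\big).$$

By Jensen's inequality, $\mathbb E(1-2\alpha_{vb})^{-2}\le\mathbb Er_{vb}^{-2}\le C$. The remainders therefore have total $L^1$ norm at most $CR\kappa^{3/2}\le C\lambda/L$.

Lemma 5.2 likewise gives $\mathbb E|\sum_b\alpha_{vb}^2-S_v^t|\le C\lambda/L$. The process $\sum_b\alpha_{vb}^2-T_v$ is a martingale with at most $k(R+1)$ nonzero increments, each of $L^2$ norm at most $C\kappa$. Its $L^2$ norm is thus at most $C\kappa\sqrt{kR}$. Altogether,

$$\mathbb E|g_v^t-y_vx_v^0-M_v-T_v|+\mathbb E|T_v-S_v^t|\le Ck\lambda/L.\tag{14}$$

**Step 2: a comparison function.** Define

$$F(z,T)=\begin{cases}\mathbb Ef(z+\tau+\sqrt{\tau-T}\,\xi),&T\le\tau,\\ f(z+T)-2K(T-\tau),&T\ge\tau.\end{cases}$$

This function is Lipschitz, and $F_T+\frac12F_{zz}\le0$ for $T\ne\tau$. Its first three derivatives in $z$ are bounded by $K$, and $F_{zz}$ is $K$-Lipschitz in $T$. By (8) and the assumption on $f$,

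$$f(z+T)\le F(z,T)+2K(T-\tau)_+.\tag{15}$$

Integrating in $T$ and expanding in $z$ gives

$$F(z+\delta,T+\chi)-F(z,T)\le F_z\delta+\tfrac12F_{zz}(\delta^2-\chi)+K(|\delta|^3+\chi^2),\tag{16}$$

where the derivatives are evaluated at $(z,T+\chi)$.

**Step 3: averaging over vertices.** Apply (16) along the path $(y_vx_v^0+M_v,T_v)$, sum over steps, and average over $v$. The last term contributes at most $CKkR\kappa^{3/2}\le CKk\lambda/L$ in expectation.

The other two terms form a martingale, because $\chi$ is predictable. At each step at most $2N$ vertices move, so each increment of the average has $L^2$ norm at most $CK\sqrt\kappa/R$. There are at most $k(R+1)^2$ steps. The martingale therefore has $L^2$ norm at most $CK\sqrt{k\kappa}$.

The initial value $\frac1n\sum_vF(y_vx_v^0,0)$ has mean $\mathbb Ef(s+\sqrt s\,\xi)$ and standard deviation at most $K/\sqrt n$. Thus

$$\mathbb E\Big(\frac1n\sum_vF(y_vx_v^0+M_v,T_v)-\mathbb Ef(s+\sqrt s\,\xi)\Big)_+\le\frac{CKk\lambda}L.$$

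Combining this with (14) and (15) completes the proof. ∎

### C.3 Proof of Theorem 4.1

**The recursion.** Put $\Delta_t=\mathbb E(O_t-Q(s_t))_+$. Apply Propositions 6.1 and 6.2 with $f=\tanh$. For $t=0$ take $\tau=0$. For $t\ge1$ take $\rho=Q(s_{t-1})$ and $\tau=\lambda\rho$. This gives

$$\Delta_0\le Ck\lambda/L,\qquad\Delta_t\le C\lambda\Delta_{t-1}+Ck\lambda/\sqrt L.$$

Hence, for every $f$ as in Proposition 6.2,

$$\mathbb E\Big(\frac1n\sum_vf(g_v^k)-\mathbb Ef(s_k+\sqrt{s_k}\,\xi)\Big)_+\le K\Delta,\qquad\Delta:=\frac{k(C\lambda)^{k+1}}{\sqrt L}.\tag{17}$$

**The classification loss.** Let $f_0(g)=-\frac12\min(1,e^{-2g})$. This function is $1$-Lipschitz, and $\mathbb Ef_0(s+\sqrt s\,\xi)=-\Phi(-\sqrt s)$. For $0<\eta\le1$, put $f(g)=\mathbb Ef_0(g+\eta+\sqrt\eta\,\xi)$.

Both $f_0$ and $f$ are convex functions of $e^{-2g}$, and $\mathbb Ee^{-2(\eta+\sqrt\eta\xi)}=1$. It follows that $f\ge f_0$ and $f'+\frac12f''\ge0$. Gaussian smoothing allows $K=C\eta^{-3/2}$.

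Write $e^*=\Phi(-\sqrt{s_k})$ and $\mathcal E=-\frac1n\sum_vf_0(g_v^k)$. Since $e^*-\Phi(-\sqrt{s_k+\eta})\le\sqrt\eta$, taking $\eta=\min(1,\sqrt\Delta)$ in (17) gives

$$\mathbb E(e^*-\mathcal E)_+\le C\Delta^{1/4}.\tag{18}$$

(For $\Delta>1$ this is trivial.)

**The output and the advice.** Let $\iota$ be the indicator of $\mathrm{err}<e^*$. Let $Z$ consist of $\iota$ and the advice, so that $H(Z)\le B+1$.

Reveal the labels in a fresh random order. By the chain rule, there is a prefix $S$ of some fixed length at most $n/L$ such that, on average over $S$ and $v\notin S$,

$$I(y_v;Z\mid\mathcal G^k,y_S)\le(B+1)L/n\le2L^{-5}.$$

Let $e_v=\min_\pm\Pr[y_v=\pm1\mid\mathcal G^k,y_S]$ and $\bar e=\frac1n\sum_{v\notin S}e_v$. The output is determined by $(\mathcal G^k,Z)$. If $y_v$ and $Z$ were conditionally independent, we would have $\mathbb E[\iota\,\mathbf 1\{\hat y_v\ne y_v\}]\ge\mathbb E[\iota e_v]$. Pinsker's inequality therefore gives

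$$\mathbb E[\iota\,\mathrm{err}]\ge\mathbb E[\iota\bar e]-C/L.$$

By (6), $\bar e\ge\mathbb E[\mathcal E\mid\mathcal G^k,y_S]-1/L$. Using Jensen's inequality and (18),

$$\mathbb E(e^*-\mathrm{err})_+=\mathbb E[\iota(e^*-\mathrm{err})]\le\mathbb E(e^*-\bar e)_++\frac CL\le C\Delta^{1/4}.$$

Since $L\ge\frac12\varepsilon^{-1/6}$, the right side is at most $(C\lambda)^k\varepsilon^{1/48}$. ∎

## D Proofs in Section 8

*Proof of Theorem 4.2, part 1.* The lower bound is Theorem 4.1, since $\gamma^2W\le\lambda W/d\to0$.

For the upper bound, consider network (7). In each round it multiplies $A$ by at most $r^k$ vectors with entries in $[-1,1]\cap\frac1n\mathbb Z$, and it computes the correction itself. Its width is $O(kr^k\log n)$. This is at most $W$ if $r\to\infty$ slowly enough, and we also arrange that $n/r\to\infty$.

We claim that, for each bounded continuous $f$ and uniformly in $\mathcal A$,

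$$\frac1n\sum_{v\text{ outside }\mathcal A}f\big(y_vx_v^{t,\mathcal A}\big)\longrightarrow\mathbb Ef(s_t+\sqrt{s_t}\,\xi)\quad\text{in }L^1.\tag{19}$$

For $t=0$ this is the law of large numbers.

For $t\ge1$, fix a group outside $\mathcal A$, and let $\mathcal A'$ be the enlarged set. The values $z_u=\operatorname{th}(x_u^{t-1,\mathcal A'})$ depend only on the instance induced outside $\mathcal A'$. Condition on that instance, including its labels.

For $v$ in the fixed group, the variables

$$y_vx_v^{t,\mathcal A}=y_vx_v^0+\sum_uy_vJ_{vu}z_u$$

are then i.i.d. Given also $y_v$, the summands are independent of each other and of $y_vx_v^0$, and they are bounded by $\gamma\to0$. By (4), their sum has mean $\frac\lambda n\sum_uy_uz_u$ and variance $(1+o(1))\frac\lambda n\sum_uz_u^2$.

By induction, both quantities converge in probability to $\lambda Q(s_{t-1})$. Lindeberg's theorem shows that the conditional law of $y_vx_v^{t,\mathcal A}$ converges in probability to $\mathcal N(s_t,s_t)$. The law of large numbers within the group, followed by averaging over groups, proves (19).

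At $t=k$ the limiting law has no atom at zero, so the expected error converges to $\Phi(-\sqrt{s_k})$. ∎

*Proof of Theorem 4.2, part 2.* Since $d/\log n\to\infty$, every degree is at most $2d$ with probability $1-o(1)$. Choose a prime $P\in(n,2n]$, and let vertex $u$ send

$$(1,u,u^2,\dots,u^{\lfloor2d\rfloor})\bmod P.$$

By Newton's identities, the sum received at $v$ determines its neighbourhood. This uses width $O(d\log n)$. Alternatively, sending indicator vectors determines the graph with width $n$.

Knowing the graph, the network can simulate (7) for any fixed number of rounds without further aggregation. Letting that number grow slowly gives expected error $\Phi(-\sqrt{s_\infty})+o(1)$.

Finally, $s_1>s_0$ and $Q$ is strictly increasing. The bounded sequence $(s_t)$ is therefore strictly increasing, and $s_\infty>s_k$. ∎
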